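# Sharp Complexity Bounds for a Homotopy Method for Smooth Nonlinear Complementarity Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Yin proved that their homotopy for a nonlinear complementarity problem, restricted to a box, has a bounded solution curve for almost every starting point. We determine the cost of following this curve down to the level $t=\varepsilon$. The dimension $n\ge2$ and the box are fixed, $F$ is any mapping of class $C^{k-1,1}$ with $k\ge 2$ and a known norm bound, and the starting point has a bounded, compactly supported density. The expected length is $O(\varepsilon^{-(n-1)/k})$, and an Euler–Newton method takes $O(\varepsilon^{-1-(n-2)/k})$ expected steps. Both orders are attained. The worst-case expected number of evaluations of $F$ and its derivatives needed to locate the curve at that level, by any randomized algorithm, has exact order $\varepsilon^{-n/k}$. In particular, the Euler–Newton method is optimal for this task when $k=2$. No monotonicity or nonsingularity is assumed.

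**Keywords:** Nonlinear complementarity problem (NCP); homotopy equations; Euler–Newton method; complexity.

**Mathematics subject classification:** 90C33, 65H20, 65Y20

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) is

$$
\text{find } x\in\mathbb R^n\ \text{ such that }\ x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0,\qquad i=1,\dots,n .
$$

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [6], and Watson [15] applied them to the NCP. Ding and Yin [7, Theorem 2.1] work on a box $[0,M]^n$. With no nonsingularity assumption, they obtain a bounded curve for almost every starting point. Its limit points at $t=0$ solve the NCP provided they avoid the upper faces of the box. Related work treats nonsmooth reformulations [5], unbounded sets [16] and $P_0$ problems without strict feasibility [19]. These theorems do not bound the work needed for a general $F$.

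For polynomial systems, the number of steps is controlled by the condition length of the path [13], which can be averaged over random systems [4]. For general smooth mappings, the closest work is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [2], on variational inequalities over a ball with a Lipschitz Jacobian. Suppose that $F$ is random, with bounded joint densities for its values and directional derivatives. Then their homotopy method takes time $2^{O(n)}\operatorname{poly}(1/\gamma)/\varepsilon$ with probability $1-\gamma$. For a fixed $F$, they add a random affine perturbation and obtain $(C/\varepsilon)^{O(n)}$. On the negative side, computing the particular fixed point selected by a homotopy is PSPACE-complete [10].

We keep the homotopy of [7], leave $F$ unperturbed, and draw the starting point from a bounded, compactly supported density. Let $n$ be fixed and $F\in C^{k-1,1}$, $k\ge2$. The bounds depend on a covering exponent $d\le n$ of the approximate solutions. The value $d=n$ is always admissible, and so is the largest corank of certain principal submatrices of $\nabla F$ at the solutions. For $2\le d\le n$ we prove the following worst-case orders, with matching upper and lower bounds.

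| Expected cost down to $t=\varepsilon$ | Order |
|---|---|
| length of the curve | $\varepsilon^{-(d-1)/k}$ |
| steps of our Euler–Newton method | $\varepsilon^{-1-(d-2)/k}$ |
| evaluations by the best algorithm that locates the curve | $\varepsilon^{-d/k}$ |

Under the smoothness assumption of [2], the Euler–Newton exponent is therefore $n/2$, and no method of locating the curve does better. If $F$ is random and its values have bounded densities, we obtain $O(\log(1/\varepsilon))$ expected steps, with no density assumption on the derivatives. These comparisons concern the dependence on $\varepsilon$ only: our domain is a box and, unlike [2], we do not track the dependence of the constants on $n$.

Approximation by Taylor polynomials on small cubes, followed by semialgebraic estimates, is Yomdin's method [17, 18]. Subdivision that certifies an isotopy is used in [12], and long hidden tubes are used for lower bounds in [11].

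Section 2 gives the algorithms and the upper bounds. Section 3 presents test problems, including those that prove the lower bounds. Section 4 concludes.

## 2. Main results on the complexity of the homotopy method

Put
$$K=[0,M]^n,\qquad \Omega=(0,M)^n\times\mathbb R^{2n}_{++},\qquad N=3n .$$
A *dyadic cube* is a closed cube obtained from $K$ by repeated bisection of all sides. Fix an integer $k\ge2$. We write $\|F\|_k\le B$ if, on $[-1,M+1]^n$, the derivatives of $F$ of orders $0,\dots,k-1$ are bounded by $B$ and those of order $k-1$ are $B$-Lipschitz.

The starting point $w^{(0)}=(x^{(0)},y^{(0)},z^{(0)})$ has a bounded density supported in a compact set $W\subset\Omega$. Unless stated otherwise, constants $C$ depend only on $n,M,k,B$ and this density. Arithmetic is exact, and $0<\varepsilon\le1/2$.

**Lemma 2.1.** (Sard Theorem in Bates' Form [3]) *If a mapping from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ has a locally Lipschitz derivative, then its critical values form a null set.*

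**Lemma 2.2.** (Area and Coarea Formula [9]) *Let $\Psi$ be a $C^1$ mapping from an open subset of $\mathbb R^m$ to $\mathbb R^l$, $m\ge l$, and let $s_1\ge\dots\ge s_l$ be the singular values of $D\Psi$. For Borel $g\ge0$,*
$$\int_{\mathbb R^l}\int_{\Psi^{-1}(p)}g\,d\mathcal H^{m-l}\,dp=\int g\,s_1\cdots s_l\,du .$$

A semialgebraic set or mapping has *bounded complexity* if the number of variables and the number and degrees of its defining polynomials are bounded. The coefficients are arbitrary. Projections preserve this property.

**Lemma 2.3.** (Semialgebraic Sets [8, 18]) *For sets and mappings of bounded complexity the following hold, with $C$ depending only on the complexity.*

(a) *A subset of a line has at most $C$ components. The domain of a function of one variable splits into at most $C$ points and intervals on which it is continuous and monotone.*

(b) *The projection of a set onto its image has a section of bounded complexity. This section is $C^1$ on an open subset of the image whose complement in the image is null.*

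(c) *A subset of the unit cube of dimension at most $l$ meets at most $Cq^l$ cubes of the grid of mesh $1/q$.*

We need two consequences of these facts.

**Lemma 2.4.** *Let $\Psi=S+E$ on a box $D\subset\mathbb R^m$ with sides $b_1,\dots,b_m$. Suppose that $S$ is a polynomial mapping divided by a positive polynomial, both of bounded degree. Suppose also that $E$ is $C^1$, with $\|E\|\le R$ and $b_j\|\partial_jE\|\le R$ for all $j$. Then every minor $\Delta$ of $D\Psi$, with column set $J$, satisfies*
$$\int_{D\cap\{\|\Psi\|\le R\}}|\Delta|\,du\le C\prod_{j\notin J}b_j ,$$
*where $C$ depends only on $R$, the dimensions and the degrees.*

*Proof.* By scaling we may take $D$ to be the unit cube. Then $|\Delta|$ is at most a constant times the sum of the absolute values of the minors of $DS$, including the empty minor $1$. On the domain of integration, $\|S\|\le2R$.

Consider a minor of $DS$ with rows $I'$ and columns $J'$, and freeze the variables outside $J'$. By Bézout's theorem, each system $S_{I'}=s$ has a bounded number of nondegenerate solutions. By Lemma 2.2 with equal dimensions, the integral of the absolute value of the minor over $\{\|S\|\le2R\}$ is bounded. It remains to integrate over the frozen variables. ∎

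For $Y\subset\mathbb R^N$ and $I\subset\{1,\dots,N\}$, let $|Y|_I$ be the Lebesgue measure of the projection of $Y$ to $\mathbb R^I$. For $I=\emptyset$ it is $1$ if $Y\neq\emptyset$, and $0$ otherwise.

**Lemma 2.5.** *Let $Y\subset\mathbb R^N$ and the smooth mapping $S:[0,1]^m\to\mathbb R^N$ have bounded complexity, and let $\eta>0$.*

(a) $\ \big|Y+[-\eta,\eta]^N\big|_I\le C\sum_{J\subset I}\eta^{|I|-|J|}\,|Y|_J$.

(b) *Suppose that for each $p\in Y$ there are $u$ and a unit vector $\xi$ with $\|S(u)-p\|\le\eta$ and $\|\xi^TDS(u)\|\le\eta$. Then*
$$\operatorname{vol}Y\le C\eta\sum_{|I|=N-1}|Y|_I .$$

*Proof.* (a) Thicken in one coordinate $i$ at a time. If $i\notin I$, then $|Y|_I$ is unchanged. If $i\in I$, it grows by at most $C\eta|Y|_{I\setminus\{i\}}$, by Lemma 2.3(a) and Fubini's theorem.

(b) Choose $u=u(p)$ by Lemma 2.3(b), and write $p=S(u(p))+\eta e(p)$ with $\|e\|\le1$. Differentiating and multiplying by $\xi^T$ gives
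$$1\le\eta\,(\|Du\|+\|De\|)\quad\text{almost everywhere on }Y .$$
Each component $f$ of $u$ or $e$ is bounded by $1$. So Lemma 2.3(a) gives $\int_Y|\partial_if|\le C|Y|_{\{1,\dots,N\}\setminus\{i\}}$. Now integrate the displayed inequality over $Y$. ∎

Write $w=(x,y,z)$, and let $\circ$ denote the componentwise product. The homotopy equation of [7] is

$$
G(w,t):=\begin{bmatrix}(1-t)(F(x)-y+z)+tx\\ x\circ y\\ (M-x)\circ z\end{bmatrix}=tp,\qquad p=(a,\alpha,\beta):=G(w^{(0)},1).\tag{2.1}
$$

The mapping $w^{(0)}\mapsto p$ is a diffeomorphism of $\Omega$ that does not depend on $F$. Hence $p$ has a bounded density supported in a compact set $P\subset\Omega$. We use the variable $\mu=\sqrt t$ and put
$$u=(w,\mu),\qquad H(u)=G(w,\mu^2)-\mu^2p,\qquad \Psi(u)=\mu^{-2}G(w,\mu^2).$$
At a zero of $H$ with $\mu>0$ we have $\Psi=p$ and $DH=\mu^2D\Psi$.

Let $\Pi$ be the projection onto $K$, and let
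$$r(x)=\|x-\Pi(x-F(x))\| .$$
We call the zeros of $r$ *box solutions*. A box solution with all $x_i<M$ solves the NCP. The first proposition is essentially the result of [7], with uniform bounds added.

**Proposition 2.1.** *Let $(w,t)\in\Omega\times(0,1]$ solve (2.1), with $p\in P$ and $\|F(x)\|\le C$. Then*
$$
\begin{gathered}
\|y\|+\|z\|\le C,\qquad \min\{x_i,M-x_i\}\ge t/C,\\
\|y-F(x)^+\|+\|z-F(x)^-\|\le Ct,\qquad r(x)\le C\sqrt t .
\end{gathered}\tag{2.2}
$$
*If $\|F\|_k\le B$, then for almost every $w^{(0)}$ the derivative $DH$ is surjective at all zeros in $\Omega\times(0,1]$. The component $\Gamma$ of these zeros through $(w^{(0)},1)$ is then a bounded half-open $C^1$ arc along which $t\to0$. The $x$-parts of its limit points at $t=0$ are box solutions.*

*Proof.* If $x_i\ge a_i$, then $y_i=t\alpha_i/x_i\le y_i^{(0)}$. If $x_i<a_i$, then $t<1$ and $z_i\le z^{(0)}_i$, and the first block of (2.1) gives $y_i\le F_i(x)+z_i^{(0)}$. The bound on $z$ is symmetric. The second estimate follows from the last two blocks.

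For the other two estimates we may assume $t\le1/2$. Then $F(x)=y-z+O(t)$. If $x_i\le M/2$, then $z_i=O(t)$ and $F_i(x)=y_i+O(t)$. The $i$th component of the residual is thus $\min\{x_i,y_i\}+O(t)=O(\sqrt t)$. The case $x_i\ge M/2$ is symmetric.

By Lemma 2.1, almost every $p$ is a regular value of $\Psi$. At $t=1$ the only zero is $w^{(0)}$, and $D_wH$ is nonsingular there. So the zeros in $\Omega\times(0,1]$ form a one-dimensional manifold with exactly one boundary point, and $\Gamma$ is a half-open arc. By (2.2), its part above any positive level of $t$ is compact. Hence $t\to0$ and $r(x)\to0$ along $\Gamma$. ∎

Let $\Gamma_\varepsilon$ be the part of $\Gamma$ up to its first point with $t=\varepsilon$. Lengths are measured in the variables $(w,\mu)$.

For $d\in\{0,\dots,n\}$, let $\mathcal F(k,d,B)$ be the class of $F$ with $\|F\|_k\le B$ such that

$$\{x\in K: r(x)\le\delta\}\ \text{ is covered by at most } B\delta^{-d}\text{ balls of radius }\delta,\qquad 0<\delta\le1.\tag{2.3}$$

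For $d=n$, condition (2.3) holds for every $F$ once $B$ exceeds a constant depending on $n$ and $M$. Smaller values of $d$ can be read off the Jacobian.

**Proposition 2.2.** *Let $\|F\|_k<\infty$. Suppose that $\dim\ker\nabla F(x^*)_{II}\le d$ for every box solution $x^*$ and every $I$ with*
$$\{i:0<x_i^*<M\}\subset I\subset\{i:F_i(x^*)=0\}.$$
*Then $F\in\mathcal F(k,d,B)$ for some $B$ depending on $F$.*

*Proof.* The $i$th component of $x-\Pi(x-F(x))$ is one of $x_i$, $x_i-M$ and $F_i(x)$. So $K$ is a union of $3^n$ compact sets, on each of which the residual mapping equals a $C^1$ mapping $g$ with such components.

A zero $x^*$ of $g$ in that set is a box solution. The set $I$ of indices at which $F_i$ was selected is of the kind in the statement, and $Dg(x^*)$ has the same nullity as $\nabla F(x^*)_{II}$. Hence $n-d$ components of $g$ are part of a $C^1$ coordinate system near $x^*$. There the set $\{\|g\|\le\delta\}$ is covered by $O(\delta^{-d})$ balls of radius $\delta$. Near any other point of the compact set, $\|g\|$ is bounded away from zero. Compactness completes the proof. ∎

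Let $n_F(\delta)$ be the number of dyadic cubes of side $\delta$ that meet $\{r\le C_1\delta\}$, where $C_1$ is a sufficiently large constant. Under (2.3) we have $n_F(\delta)\le C\delta^{-d}$.

Fix a Lipschitz constant $L\ge1$ of $DH$ on a box containing the unit neighbourhood of all zeros in $\Omega\times(0,1]$. By (2.2), one constant serves all $p\in P$ and all $F$ with $\|F\|_k\le B$. Let $\sigma(u)$ be the $N$th singular value of $DH(u)$, and put
$$\rho(u)=\min\{\sigma(u)/L,\ \mu,\ 1\}.$$
The function $\rho$ is $1$-Lipschitz on that box.

**Proposition 2.3.** *Let $\|F\|_k\le B$, $\kappa\in\{2,k\}$ and $\nu\in\{1,\frac12,\frac14,\dots\}$. Let $\delta$ be the largest dyadic side not exceeding $\nu^{2/\kappa}$, and let $\Gamma^\nu=\Gamma\cap\{\nu/2\le\mu\le\nu\}$. Then*
$$
\mathbb E\operatorname{length}(\Gamma^\nu)\le C\,n_F(\delta)\,\delta,\qquad
\mathbb E\int_{\Gamma^\nu}\frac{ds}{\rho}\le C\,n_F(\delta)\,\frac{\delta^2}{\nu^2}.\tag{2.4}
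$$

*Proof.* Note that $\nu\le C\delta$. By (2.2), $\Gamma^\nu$ lies in a union of $n_F(\delta)$ boxes $D=b\times b'\times[\nu/2,\nu]$ that do not depend on $p$. Here $b$ is a dyadic cube of side $\delta$, and $b'$ is a cube of side $C\delta$ in the variables $(y,z)$.

On $b$, write $F$ as its Taylor polynomial of degree $\kappa-1$ plus a remainder $f$. Then $\|f\|\le C\nu^2$ and $\delta\|\nabla f\|\le C\nu^2$. Accordingly $\Psi=S+E$, where $\mu^2S$ is a polynomial mapping of bounded degree and
$$E=\big((\mu^{-2}-1)f(x),\,0,\,0\big).$$
Lemma 2.4 applies with $R\le C$. Over $D\cap\Psi^{-1}(P)$, the absolute value of a minor of order $N$ has integral at most $C\delta$. For a minor of order $N-1$ the bound is $C\delta^2$.

The product $s_1\cdots s_l$ of singular values of $D\Psi$ is at most the sum of the absolute values of the minors of order $l$. On $\Gamma$ we have $\sigma=\mu^2s_N$. Apply Lemma 2.2 on $D\cap\Psi^{-1}(P)\cap\{s_N>0\}$, with $g=1$ and with $g=1/(\mu^2s_N)$. Since $p$ has a bounded density,
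$$
\mathbb E\operatorname{length}(\Gamma\cap D)\le C\delta,\qquad
\mathbb E\int_{\Gamma\cap D}\frac{ds}\sigma\le\frac C{\nu^2}\int_{D\cap\Psi^{-1}(P)}s_1\cdots s_{N-1}\,du\le \frac{C\delta^2}{\nu^2}.
$$
Finally, $1/\rho\le L/\sigma+2/\nu$ on $\Gamma^\nu$, and $\delta/\nu\le C\delta^2/\nu^2$. Summing over the boxes gives (2.4). ∎

We call $w=(x,y,z)$ an *$\varepsilon$-end point* if
$$\operatorname{dist}(w,\Omega)\le\varepsilon,\qquad \|G(w,0)\|\le C\varepsilon,\qquad \|x-x'\|\le C\varepsilon^{1/k},$$
where $x'$ is the $x$-part of some point of $\Gamma$ with $t\le2\varepsilon$. Thus $w$ satisfies the complementarity conditions on the box up to $O(\varepsilon)$, and it locates the curve $\Gamma$ itself.

Where $DH(u)$ is surjective, let $DH(u)^\dagger$ be its Moore–Penrose inverse. Let $T(u)$ be the unit kernel vector for which $\det\binom{DH(u)}{T(u)^T}$ has a fixed sign, chosen so that $T$ points into $\mu<1$ at $(w^{(0)},1)$. The first algorithm is a version of the usual Euler–Newton scheme [1].

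**Algorithm 1**

(i). Set $u=(w^{(0)},1)$.

(ii). While $\mu^2>\varepsilon$, replace $u$ by $u+\frac1{10}\rho(u)T(u)-DH(u)^\dagger H(u)$.

(iii). Fix $A=DH(u)$. Replace $u$ by $u-A^\dagger H(u)$, $\lceil\log_2(1/\varepsilon)\rceil$ times, and return $w$.

**Proposition 2.4.** *Let $\|F\|_k\le B$. For almost every $w^{(0)}$, Algorithm 1 returns an $\varepsilon$-end point. The number $Q_1$ of steps in* (ii) *satisfies*
$$5\int_{\Gamma_{2\varepsilon}}\frac{ds}\rho\ \le\ Q_1\ \le\ 20\int_{\Gamma_{\varepsilon/2}}\frac{ds}\rho.\tag{2.5}$$

*Proof.* Let $u$ be within distance $1/2$ of $\Gamma$, with $\rho=\rho(u)>0$ and
$$\|H(u)\|\le L\rho^2/100.\tag{2.6}$$
Put $A=DH(u)$ and $T=T(u)$, so that $\|A^\dagger\|\le1/(L\rho)$. Consider the cylinder of points $u+v$ with $v=sT+\xi$, $\xi\perp T$ and $|s|,\|\xi\|\le\rho/4$. In it,
$$
\|A^\dagger(DH(u+v)-A)\|\le\frac1{\sqrt8},\qquad
\|\xi-A^\dagger H(u+v)\|\le\frac\rho{100}+\frac{\|v\|^2}{2\rho}<\frac\rho4 .
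$$
So for each $s$ the mapping $\xi\mapsto\xi-A^\dagger H(u+sT+\xi)$ is a contraction of the ball $\|\xi\|\le\rho/4$, with factor below $1/2$. The zeros of $H$ in the cylinder therefore form a graph $\xi=\xi(s)$.

The same inequalities give $\|\xi'(s)\|\le1/\sqrt7$ and $\|\xi(0)\|\le\rho/50$. Call $\hat u=u+\xi(0)$ the *foot* of $u$. The continuous field $T(\cdot)$ is nowhere orthogonal to $T$ in the cylinder, so it points in the direction of increasing $s$.

Assume that $\hat u\in\Gamma$, and let $u'$ be the next iterate. Then $\|u'-u\|^2\le0.0101\rho^2$, so $0.89\rho\le\rho(u')\le1.11\rho$. Since $H(u)+A(u'-u)=0$,
$$\|H(u')\|\le0.00505\,L\rho^2\le L\rho(u')^2/100 .$$
Thus $u'$ satisfies (2.6), and it is within $1/2$ of $\Gamma$. Its foot $\hat u'$ is within $0.023\rho$ of $u'$. Hence $\hat u'$ lies on the above graph, with $0.077\rho\le s\le0.123\rho$.

The arc of the graph from $\hat u$ to $\hat u'$ is a forward integral curve of the locally Lipschitz field $T(\cdot)$ in $\mu>0$, so it is a subarc of $\Gamma$. Its length is between $0.07\rho$ and $0.14\rho$, and it stays within $0.16\rho$ of $u$. The integral of $ds/\rho(\cdot)$ over it is therefore between $1/20$ and $1/5$. On it, $\mu\ge0.84\,\mu(u)$, which gives $t>\varepsilon/2$.

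The starting point satisfies (2.6) and is its own foot. Induction gives termination and the upper bound in (2.5). The last foot has $\mu\le1.02\sqrt\varepsilon$, hence $t\le2\varepsilon$, and this gives the lower bound. Step (iii) iterates the contraction with $s=0$, so it ends within $\varepsilon$ of that foot. The result is an $\varepsilon$-end point. ∎

For $k\ge3$, higher derivatives reduce the number of evaluations. An *evaluation* returns the Taylor polynomial of $F$ of degree $k-1$ at one point. For a dyadic cube $b$ of side $h$, let $F_b$ be this polynomial at the centre of $b$. Choose $c_0>0$ so that every $\tilde F$ with $\|\tilde F\|_k\le B$ and the same polynomial satisfies
$$\|\tilde F-F_b\|\le c_0h^k,\qquad\|\nabla\tilde F-\nabla F_b\|\le c_0h^{k-1}\qquad\text{on }b.\tag{2.7}$$

A *candidate* in $b$ consists of a point $u\in\Omega\times[\sqrt\varepsilon,1]$ with $x\in b$ and an affine mapping $\phi$ with
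$$\|\phi(x)\|\le c_0h^k,\qquad\|\nabla\phi\|\le2c_0h^{k-1},$$
such that $u$ is a zero of the homotopy $H^\phi$ formed with $F_b+\phi$ in place of $F$. The candidate is *singular* if $DH^\phi(u)$ is not surjective, or if $\mu^2=\varepsilon$ and $D_wH^\phi(u)$ is singular.

The cube $b$ is *unresolved* if it has a singular candidate, or if $h>\varepsilon^{1/k}$ and it has a candidate with $\mu^2=\varepsilon$. This is a semialgebraic condition, and testing it takes one evaluation.

**Algorithm 2**

(i). Starting from $K$, split each unresolved cube into $2^n$ cubes, until no unresolved cube remains.

(ii). Choose any $\tilde F$ with $\|\tilde F\|_k\le B$ that agrees with all evaluations made.

(iii). Return the $w$-part of the first point with $t=\varepsilon$ on the homotopy curve of $\tilde F$ from $(w^{(0)},1)$.

We count only the number $Q_2$ of evaluations of $F$. Steps (ii) and (iii) use none.

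**Proposition 2.5.** *Let $\|F\|_k\le B$. For almost every $w^{(0)}$, if Step* (i) *terminates, then Algorithm 2 returns an $\varepsilon$-end point.*

*Proof.* Let $F^s=F+s(\tilde F-F)$, $0\le s\le1$. Each $F^s$ satisfies (2.7) on every cube of the final partition. So each zero of its homotopy in $\Omega\times[\sqrt\varepsilon,1]$ gives a candidate, with $\phi$ the linearization of $F^s-F_b$ at $x$. This candidate is not singular.

The zeros therefore form a compact regular curve, transversal to $t=\varepsilon$ and to $t=1$. The arc from $(w^{(0)},1)$ ends at a point $(w(s),\sqrt\varepsilon)$. By transversality and the continuous dependence of integral curves on parameters, $w(s)$ is continuous. By the implicit function theorem, it is $C^1$.

A final cube containing $x(s)$ has side $h\le\varepsilon^{1/k}$. Put $f=(\tilde F-F)(x(s))$. Then $\|f\|\le2c_0h^k$, and the homotopy of $F^s$ satisfies
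$$D_wH\,w'(s)+(1-\varepsilon)(f,0,0)=0 .$$
Suppose that $\|x'(s)\|>2h$. Then the matrix $f\,x'(s)^T/\|x'(s)\|^2$ has norm at most $c_0h^{k-1}$. Adding it to $\nabla\phi$, while keeping the value $\phi(x(s))$, makes $w'(s)$ a kernel vector of $D_wH^\phi$. This gives a singular candidate, a contradiction.

Hence $\|x(1)-x(0)\|\le2\varepsilon^{1/k}$. Moreover $w(1)\in\Omega$, and $\|f\|\le2c_0\varepsilon$ gives $\|G(w(1),0)\|\le C\varepsilon$. ∎

**Proposition 2.6.** *If $k\ge3$, $d\ge1$ and $F\in\mathcal F(k,d,B)$, then the expected number of unresolved dyadic cubes is at most $C\varepsilon^{-d/k}$.*

*Proof.* Apply (2.2) to $F_b+\phi$. It shows that a candidate in a cube of side $h$ has $(y,z)\in[0,R_0]^{2n}$ for a constant $R_0$, and that
$$r(x)\le C(\mu+h^k).\tag{2.8}$$
Assign to the candidate a level $\nu\in\{1,\frac12,\dots\}$ with $\nu/2\le\mu\le\nu$. Let $\delta_\nu$ be the largest dyadic side not exceeding $\nu^{2/k}$.

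*Large cubes.* Suppose that a cube has a candidate with $h>\delta_\nu$, or with $h>\varepsilon^{1/k}$ and $\mu^2=\varepsilon$. Then $h\ge\varepsilon^{1/k}/C$ and $\mu\le Ch$. By (2.8) there are at most $n_F(h)\le Ch^{-d}$ such cubes of side $h$, and so at most $C\varepsilon^{-d/k}$ in all.

Every other unresolved cube has a singular candidate at some level $\nu\ge\sqrt\varepsilon$ with $h\le\delta_\nu$. By (2.8) it lies in one of $n_F(\delta_\nu)$ cubes $b_0$ of side $\delta_\nu$, which do not depend on $p$. We have
$$\sum_{\nu\ge\sqrt\varepsilon}n_F(\delta_\nu)\le C\varepsilon^{-d/k}.$$
So it suffices to fix $\nu$ and $b_0$, and to bound by a constant the expected number of dyadic cubes $b\subset b_0$ with a singular candidate at level $\nu$.

*Images of small cubes.* Let $\mathcal B_j$ be the set of dyadic subcubes of $b_0$ of side $2^{-j}\delta_\nu$. Let $S_b$ be $\Psi$ with $F_b$ in place of $F$, and define
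$$
D_b=b\times[0,R_0]^{2n}\times[\nu/2,\nu],\qquad Y_b(R)=S_b(D_b)\cap[-R,R]^N,
$$
$$
V_j(R)=\max_I\ 2^{-j(N+1-|I|)}\sum_{b\in\mathcal B_j}|Y_b(R)|_I .
$$
We claim that, for $R$ bounded by a constant,
$$V_j(R)\le C(1+j)^{C}.\tag{2.9}$$

For $j=0$ this is clear. For $j\ge1$ put $i=\lfloor j/2\rfloor$, and let $b'\in\mathcal B_j$ lie in $b\in\mathcal B_i$. By (2.7), $\|S_{b'}-S_b\|\le\eta:=C2^{-ik}$ on $D_{b'}$. Hence
$$Y_{b'}(R)\subset X_{b'}+[-\eta,\eta]^N,\qquad X_{b'}:=S_b(D_{b'})\cap[-R-\eta,R+\eta]^N .$$

Fix $J\subset\{1,\dots,N\}$. By the classical Sard theorem, for almost every $s\in\mathbb R^J$ the fibre $\{u\in D_b:(S_b)_J(u)=s\}$ has dimension at most $N+1-|J|$. By Lemma 2.3(c), its projection to $b$ meets at most $C2^{(j-i)(N+1-|J|)}$ of the cubes $b'$. Integrating this count over the projection of $Y_b(R+\eta)$ to $\mathbb R^J$ gives
$$\sum_{b'\subset b}|X_{b'}|_J\le C\,2^{(j-i)(N+1-|J|)}\,|Y_b(R+\eta)|_J .$$
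Together with Lemma 2.5(a), this yields
$$
2^{-j(N+1-|I|)}\sum_{b'\in\mathcal B_j}|Y_{b'}(R)|_I\le C\sum_{J\subset I}(2^j\eta)^{|I|-|J|}\,V_i(R+\eta).
$$
Since $2^j\eta\le C$, we obtain $V_j(R)\le CV_i(R+\eta)$. After at most $1+\log_2j$ such steps the index is $0$. The increments of $R$ are distinct terms of a convergent geometric series. This proves (2.9).

*Singular candidates.* For $b\in\mathcal B_j$ put $\theta=2^{-j}$, and rescale $D_b$ to the unit cube. At a candidate, the term $((\mu^{-2}-1)\phi(x),0,0)$ and its derivative are $O(\theta^k)$ in these coordinates. So a singular candidate gives a point $u$ and a unit vector $\xi$ with
$$\|S_b(u)-p\|\le C\theta^k,\qquad\|\xi^TDS_b(u)\|\le C\theta^k .\tag{2.10}$$
For the second kind of singular candidate, (2.10) holds for the restriction of $S_b$ to $\mu=\sqrt\varepsilon$.

For either kind, let $Z_b$ be the set of $p$, in a fixed cube containing $P$, for which (2.10) has a solution. It has bounded complexity, and it lies in $Y_b(R)+[-C\theta^k,C\theta^k]^N$ for a constant $R$. Both parts of Lemma 2.5 give
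$$
\sum_{b\in\mathcal B_j}\operatorname{vol}Z_b\le C\theta^k\sum_{l=0}^{N-1}\theta^{k(N-1-l)}\,\theta^{-(N+1-l)}\,V_j(R)\le C\,2^{-j(k-2)}(1+j)^C .
$$
Since $k\ge3$, the sum over $j$ is bounded. As $p$ has a bounded density, the proof is complete. ∎

We can now state the main result.

**Theorem 2.1.** *Let $k\ge2$, $F\in\mathcal F(k,d,B)$ and $0<\varepsilon\le1/2$. Let $w^{(0)}$ have a bounded density with compact support in $\Omega$. The following hold, with $C$ depending only on $n,M,k,B$ and that density.*

1. *Almost surely, $\Gamma$ is a bounded $C^1$ arc along which $t\to0$. If a limit point at $t=0$ has all $x_i^*<M$, then $x^*$ solves the NCP.*

2. *If $d\ge2$, then $\mathbb E\operatorname{length}(\Gamma_\varepsilon)\le C\varepsilon^{-(d-1)/k}$.*

3. *Algorithm 1 almost surely returns an $\varepsilon$-end point, and*
$$\mathbb E\,Q_1\le\begin{cases}C\log(1/\varepsilon),&d=0,\\ C\varepsilon^{-1/2},&d=1,\\ C\varepsilon^{-1-(d-2)/k},&d\ge2.\end{cases}$$

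4. *If $d\ge1$, an $\varepsilon$-end point can be found almost surely with at most $C\varepsilon^{-d/k}$ expected evaluations. Algorithm 1 does this for $k=2$, and Algorithm 2 for $k\ge3$.*

5. *Suppose instead that $F$ is random and independent of $w^{(0)}$, that $\|F\|_2\le B$, and that for each $x\in K$ the vector $F(x)$ has a density bounded by $B$. Then $\mathbb E\,Q_1\le C\log(1/\varepsilon)$.*

*Proof.* Part 1 is Proposition 2.1. For parts 2 and 3, sum (2.4) over the levels $\nu\ge\sqrt{\varepsilon/2}$ and use (2.5). If $d\ge2$, take $\kappa=k$. The two bounds in (2.4) are then $C\nu^{-2(d-1)/k}$ and $C\nu^{-2-2(d-2)/k}$. If $d\le1$, take $\kappa=2$. The second bound is then $C\nu^{-d}$.

For $k=2$, part 4 follows from part 3, since Step (iii) adds $O(\log(1/\varepsilon))$ evaluations. For $k\ge3$ it follows from Propositions 2.5 and 2.6, since each unresolved cube causes at most $2^n$ further evaluations.

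For part 5 we count cubes, much as in the covering search of [2]. Suppose that a cube counted by $n_F(\delta)$ has centre $x$. Then $r(x)\le C\delta$. So there is a set $I$ such that $|F_i(x)|\le C\delta$ for $i\in I$, while $x_i$ is within $C\delta$ of $\{0,M\}$ for $i\notin I$. For a given $I$, at most $C\delta^{-|I|}$ centres satisfy the second condition. Each satisfies the first with probability at most $C\delta^{|I|}$. Hence $\mathbb E\,n_F(\delta)\le C$. Now use (2.4) with $\kappa=2$, conditionally on $F$, and then (2.5). ∎

Suppose that no box solution has a coordinate equal to $M$. This holds, for instance, if every $x\in K$ with $\max_ix_i=M$ has $x_jF_j(x)>0$ for some $j$. By compactness, $\varepsilon$-end points then stay away from the upper faces for small $\varepsilon$, so $z=O(\varepsilon)$. Thus $x$ satisfies the conditions of the NCP up to $O(\varepsilon)$, with a constant depending on $F$.

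## 3. Test problems

Both examples are treated analytically.

**Example 3.1.** (Degenerate Kojima–Shindo problem [7, Example 3.1(i)]) Take $M=10$. On $K$, $x_i=10$ implies $F_i(x)>0$, so the box solutions are the two solutions of the NCP.

At $(\sqrt6/2,0,0,1/2)$ the index sets of Proposition 2.2 are $\{1,4\}$ and $\{1,3,4\}$, with principal minors $6\sqrt6$ and $-24\sqrt6$. At $(1,0,3,0)$ the only set is $\{1,3\}$, with minor $6$. So $d=0$, and Algorithm 1 takes $O(\log(1/\varepsilon))$ expected steps although strict complementarity fails.

**Example 3.2.** (Worst-case problems) Let $1\le d\le n$ and $\bar x=(x_1,\dots,x_d)$. For small constants $c,\gamma>0$, put $\Lambda=(\gamma/\varepsilon)^{1/k}$ and
$$
E_i(x)=x_i-c\,(2+\sin\Lambda x_{i-1})\quad(2\le i\le d),\qquad E_1(x)=c-\sum_{i=2}^dE_i(x).
$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-2\pi,2\pi]^d$ and vanishes outside $[-4\pi,4\pi]^d$. For $q\in[2c,3c]^d$ and $i\le d$, define
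$$F^0_i=\Lambda^{-k}E_i,\qquad F_i^q=\big(1-\chi(\Lambda(\bar x-q))\big)F_i^0 .$$
For $i>d$, let $F^0_i=F^q_i=1$.

**Theorem 3.1.** *Fix $n$, $M$, $k\ge2$, $1\le d\le n$ and a density as in Theorem 2.1. For every sufficiently large $B$ there is $c_*>0$ such that the following hold for all sufficiently small $\varepsilon$.*

1. *If $d\ge2$, there is $F\in\mathcal F(k,d,B)$, depending on $\varepsilon$, for which almost surely*
$$\operatorname{length}(\Gamma_\varepsilon)\ge c_*\varepsilon^{-(d-1)/k},\qquad Q_1\ge c_*\varepsilon^{-1-(d-2)/k}.$$

2. *Consider any randomized algorithm that is given $w^{(0)}$ and $\varepsilon$ and has access to $F$ only through evaluations. Suppose that for every $F\in\mathcal F(k,d,B)$, with probability at least $2/3$, it returns a point within $c_*$ of the $x$-part of some point of $\Gamma$ with $t\le2\varepsilon$. Then for some $F$ in this class it makes at least $c_*\varepsilon^{-d/k}$ expected evaluations.*

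*Proof.* We use Example 3.2. For large $\Lambda$, all components of $F^0$ and $F^q$ are bounded by $1$ on $K$. Their derivatives up to order $k$ are bounded on $[-1,M+1]^n$ independently of $\Lambda$. Also, $r(x)\le\delta<1$ forces $x_i\le\delta$ for $i>d$. So these mappings lie in $\mathcal F(k,d,B)$ for large $B$.

At a solution of (2.1) with $t<1$,
$$F_i(x)=t\,g_i,\qquad g_i=\frac{\alpha_i}{x_i}-\frac{\beta_i}{M-x_i}+\frac{a_i-x_i}{1-t}.\tag{3.1}$$
By (2.2) we can fix $c<M/10$, depending only on $n$, $M$ and $W$, so that $x_i\le5c$ implies $t\le1/2$ and $g_i\ge1$. In particular, $\bar x^{(0)}$ lies outside the corner $U=[0,5c]^d$. We prove three facts, for $F^0$ and for each $F^q$.

(a) *A zero with $\bar x\in U$ has $F_i(x)>0$ for $i\le d$, and*
$$c\,(2+\sin\Lambda x_{i-1})\le x_i\le c\,(3+\sin\Lambda x_{i-1}),\qquad 2\le i\le d.\tag{3.2}$$
Indeed, $F_i(x)>0$ by (3.1). So all $E_i$ are positive, and their sum is $c$.

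(b) *If $\gamma$ is small, a zero with $t\le2\varepsilon$ and $F(x)=F^0(x)$ has $\bar x\in U$ and $x_1\le c$.*

By (3.1), $E_i\le C\gamma/x_i$ for $i\le d$. For $i\ge2$, the inequality $x_i>5c$ would give $E_i>2c$, which is impossible for small $\gamma$. So $x_i\le5c$, whence $E_i>0$, $x_i\ge c$ and $E_i\le C\gamma/c$. It follows that $E_1\ge c/2$, and then $x_1\le2C\gamma/c\le c$.

(c) *If $\Gamma$ reaches a point with $\bar x\in U$ and $x_1\le c$, then before that, $\bar x$ has passed within $2\pi/\Lambda$, in the maximum norm, of every point $q'\in[2c,3c]^d$.*

Consider the subarc after the last entry into $U$. On it (3.2) holds, so $x_i\le4c$ for $2\le i\le d$. The entry therefore occurs at $x_1=5c$. Choose intervals $J_i\subset[2c,3c]$ of length $2\pi/\Lambda$ with $q_i'\in J_i$.

There is a subarc on which the range of $x_1$ is exactly $J_1$. On it $\sin\Lambda x_1$ takes both values $\pm1$, so by (3.2) the range of $x_2$ contains $[2c,3c]$. Hence there is a further subarc on which the range of $x_2$ is exactly $J_2$. Continuing up to $x_d$ proves (c).

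Now choose an even number $m\ge\Lambda^d/C$ of points $q\in[2c,3c]^d$ for which the cubes $U_q=q+[-4\pi/\Lambda,4\pi/\Lambda]^d$ are disjoint. Take half of them with $q_1\le2.2c$ and half with $q_1\ge2.8c$.

*Part 1.* Take $F=F^0$. By (b) and (c), $\Gamma_{2\varepsilon}$ has length at least $2\pi/\Lambda$ over each $U_q$. Its length over their union is thus at least $\Lambda^{d-1}/C$, which is the first bound.

At these points $c\le x_i\le4c$ for $i\le d$. By (3.1), $t=O(\Lambda^{-k})$, and so $y_i,z_i=O(\Lambda^{-k})$ for $i\le d$. For a unit vector $\xi\in\mathbb R^d$, combine the rows of $DH$ with index $i\le d$ in the three blocks, using the weights
$$\xi_i,\qquad \frac{(1-t)\xi_i}{x_i},\qquad-\frac{(1-t)\xi_i}{M-x_i}.$$
The $y$ and $z$ entries cancel, and the $x$ entries are $O(\Lambda^{1-k})$. The $\mu$ entry is linear in $\xi$. Since $d\ge2$, we can choose $\xi$ to make it zero. So $\rho\le\sigma\le C\Lambda^{1-k}$ there, and (2.5) gives $Q_1\ge\Lambda^{d+k-2}/C$.

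*Part 2.* Take $F=F^q$. By (a), no zero has $\bar x$ within $2\pi/\Lambda$ of $q$, because $F_1^q$ vanishes there. By (c), $\Gamma$ never reaches a point with $\bar x\in U$ and $x_1\le c$. By (b), every point of $\Gamma$ with $t\le2\varepsilon$ has $\bar x\in U_q$. So, if $c_*\le c/4$, a correct answer reveals which half contains $q$.

Suppose that the expected number of evaluations is at most $Q$ for every $F$ in the class. Stop the algorithm if it attempts more than $12Q$ evaluations. By Markov's inequality, it still succeeds with probability at least $7/12$.

Fix $w^{(0)}$ and the random choices of the algorithm. Its run on $F^q$ coincides with its run on $F^0$ unless the latter evaluates at a point with $\bar x\in U_q$. This happens for at most $12Q$ of the points $q$. The answer given on $F^0$ is correct for at most half of the points $q$. Averaging over $q$ gives
$$\frac7{12}\le\frac12+\frac{12Q}m .$$
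Therefore $Q\ge m/144\ge c_*\varepsilon^{-d/k}$. ∎

## 4. Conclusion

For $F\in C^{k-1,1}$, fixed dimension and a random starting point, we have strengthened the boundedness theorem of [7] to bounds on the expected length of the curve and on the expected number of Euler–Newton steps. These bounds are sharp on the classes $\mathcal F(k,d,B)$ with $d\ge2$ and $B$ large. For $d\ge1$, the worst-case expected number of evaluations needed to locate the curve at level $\varepsilon$ has exact order $\varepsilon^{-d/k}$, and the Euler–Newton method attains it when $k=2$.

The lower bound concerns the solution selected by the homotopy, not the problem of finding an arbitrary solution. For $k\ge3$, the optimal method is analysed only in terms of evaluations. Whether the same order can be reached in arithmetic operations is left open.
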